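# Randomized Observers for Cluster Variances and Higher Moments in Large-Scale Dissipative Network Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many observer states are needed to monitor the variances and higher moments of clusters in a linear network system with $n$ unmeasured nodes and known inputs. For a Metzler state matrix with negative definite symmetric part, we construct a randomized observer, with periodic linear dynamics and a nonlinear readout, that estimates the average and standard deviation of every cluster. At each sampling instant, with high probability, its errors are at most $\varepsilon$ times the recent peak of the deviation from the cluster averages. For fixed $\varepsilon$ and a fixed number of clusters of comparable size, its order is polylogarithmic in $n$ and in the ratio of the network's time constant to the sampling period. If the row and column sums of the state matrix are also nonpositive, the moments of order $q>2$ can be monitored at an additional factor $n^{1-2/q}$. This exponent is optimal among observers with linear dynamics when sensors are few and every unmeasured node has its own input. In that class, the variance requires polynomial order in the worst case if randomization, time-varying gains, or the Metzler property is given up.

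## 1 Introduction

Aggregated monitoring replaces the state of a large network by a few statistics of its clusters. The average is the simplest such statistic, but it hides much of what an operator needs to know. A sector of a road network can have the same average density whether traffic is spread evenly or a few streets are blocked. The variance separates these situations, and the higher moments reveal rare, large deviations.

The dynamics of these statistics involve the whole state. It is therefore unclear whether they can be monitored by an observer that is much smaller than the network.

### 1.1 Literature review

Functional observers estimate linear functions of the state [4, 5], and structural conditions for their existence in large networks are given in [6]. Observers for cluster averages were developed in [2, 7]. Niazi, Cheng, Canudas-de-Wit and Scherpen [1] optimize the clustering together with such an observer, treating the deviation from the averages as an unknown input. They leave the estimation of variances and higher moments as an open direction. An earlier paper [3] approximates the variance of a network from the estimated averages of clusters with similar trajectories. We are not aware of an order bound for the moments within prescribed clusters of a general network.

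For a vector that changes only through known additive updates, the question is answered by the theory of data streams. Random linear sketches of logarithmic size estimate the second moment [8]. For the $q$-th moment with $q>2$, the required size is $n^{1-2/q}$ up to logarithms [9–11]. Norms of subsets chosen afterwards [12] and sliding windows [13] have also been studied. In a network system, however, the state is continually mixed by a matrix $P$, and a sketch of $x$ does not determine the sketch of $Px$.

Our solution uses ideas from operator theory. Positive contractions can be dilated to path spaces [14], and Markov operators can be represented by reverse martingales [15], to which Burkholder's inequality applies [16]. We also use the dyadic decomposition of a data stream [17] and the passage from a factorization to a low-rank entrywise approximation by random projection [18].

### 1.2 Our contribution

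We show that the network dynamics cost only a polylogarithmic factor over static sketching, for fixed accuracy and a fixed number of clusters of comparable size.

1. Under assumptions implied by those of [1], cluster variances can be monitored at polylogarithmic order, on any directed topology (Theorem 1).
2. If the row and column sums are nonpositive, the $q$-th moments can be monitored at order $n^{1-2/q}$ times a polylogarithm (Theorem 1). For observers with linear dynamics, the exponent is optimal on every such network that is fully actuated and has few sensors (Theorem 8).
3. In the same class of observers, deterministic designs need at least $n-k$ states and sensors together for $k$ clusters under full actuation (Theorem 8). Time-invariant designs, as in [1], can need order $\sqrt n$ up to a constant. So can all designs if the Metzler property is dropped (Theorem 9).

The main idea is to sketch the state in coordinates that move with the flow. In these coordinates, a free response has martingale increments, and its value at a given time is their sum against a step function. All step functions can be approximated uniformly from a space of polylogarithmic dimension. The martingale property keeps the approximation errors from accumulating.

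As in [1], the model and the inputs are known. The inputs must not depend on the observer's random choices. Our bounds concern the order, that is, the number of signal-dependent quantities stored. The precomputed gains and the readout are not claimed to be small.

### 1.3 Organization of the paper

Section 2 defines the problem. Section 3 states the main theorem and describes the algorithm. Section 4 introduces the moving coordinates and proves the theorem. Section 5 gives the lower bounds, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Problem Formulation

We write $\|\cdot\|_q$ for the $\ell_q$ norm and its induced matrix norm, and $v_I$ for the restriction of $v$ to an index set $I$. A real number $q\ge2$ is fixed throughout. Constants in $O(\cdot)$ depend only on $q$.

### 2.1 Clustered network system

Let $y(t)\in\mathbb R^m$ and $x(t)\in\mathbb R^n$ be the states of the measured and unmeasured nodes, with $m\geq0$. They satisfy
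$$
\dot y=A_{11}y+A_{12}x+B_1u,\qquad \dot x=A_{21}y+Ax+B_2u,
$$
where $u$ is a known, locally integrable input.

**Assumption 1.** The matrix $A$ is Metzler, and $A+A^\top\preceq-2\gamma I$ for some $\gamma>0$.

**Assumption 2** (used only for $q>2$). $A\mathbf 1\le0$ and $A^\top\mathbf 1\le0$.

Assumption 1 follows from the hypotheses on the unmeasured subgraph in [1], as shown in Appendix B of that paper. Both assumptions hold for undirected or weight-balanced linear flow networks in which each unmeasured node is connected to a measured one.

The unmeasured nodes are partitioned into clusters $\mathcal C_1,\dots,\mathcal C_k$ of sizes $n_1,\dots,n_k$. Put
$$
\chi=n/\min_\alpha n_\alpha ,
$$
so that $k\le\chi\le n$, with $\chi=k$ for equal clusters. Let $Q\in\{0,1\}^{n\times k}$ be the characteristic matrix and $Q^+=(Q^\top Q)^{-1}Q^\top$. The averages are $z=Q^+x$, and the deviation vector is $\sigma=x-Qz$. We wish to estimate $z$ and
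$$
\mu_\alpha(t)=\Big(\frac1{n_\alpha}\sum_{i\in\mathcal C_\alpha}\big|[\sigma(t)]_i\big|^q\Big)^{1/q}.
$$
For $q=2$, this is the standard deviation of $\mathcal C_\alpha$.

### 2.2 Sampled network system

Fix any sampling period $h>0$, and write $x_j=x(jh)$ and $\sigma_j=\sigma(jh)$. Then
$$
x_j=Px_{j-1}+d_j,\qquad P=e^{Ah},\qquad d_j=\int_{(j-1)h}^{jh}e^{A(jh-t)}(A_{21}y+B_2u)\,dt. \tag{1}
$$
Under Assumption 1, $P$ is entrywise nonnegative with positive diagonal, and $\|P\|_2\le e^{-\gamma h}$. Under Assumption 2, its row and column sums are at most one, so $\|P\|_q\le1$.

### 2.3 Moment observer

A *moment observer of order $r$* has a state $w\in\mathbb R^r$ with linear dynamics
$$
\dot w=M(t)w+K(t)y+N(t)u,\qquad w(0)=0. \tag{2}
$$
Just after each sampling instant, $w$ may also be multiplied by a prescribed matrix. The estimates $\hat z_\alpha(jh)$ and $\hat\mu_\alpha(jh)$ are measurable functions of $j$, $w(jh)$ and $y(jh)$. The matrices and readout functions, called the *design*, may be drawn at random before the system is run.

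Every recursion $w_j=M_jw_{j-1}+N_jd_j$ is of this form. One multiplies by $M_j$ at the start of the interval and then integrates $N_je^{A(jh-t)}(A_{21}y+B_2u)$. The vector $d_j$ is never stored.

### 2.4 Problem statement

For a forgetting factor $\theta\in(0,1]$, define the recent peak of the deviation by
$$
s_j=\max_{0\le i\le j}\ \theta^{\,j-i}\,n^{-1/q}\|\sigma_i\|_q .
$$
An observer is *$(\varepsilon,\delta)$-accurate* if, for $x(0)=0$, every fixed $u$ and $y(0)$, and every $j$, the inequalities
$$
|\hat z_\alpha(jh)-z_\alpha(jh)|\le\varepsilon s_j,\qquad |\hat\mu_\alpha(jh)-\mu_\alpha(jh)|\le\varepsilon s_j\qquad(\alpha=1,\dots,k) \tag{3}
$$
hold together with probability at least $1-\delta$ over the design. Thus, as in [1], the errors are compared with the deviation, however large the averages are.

The problem is to find the smallest order of an accurate observer. Our lower bounds hold even for $\theta=1$, which is the weakest requirement.

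## 3 Main Algorithm

**Theorem 1.** *Let Assumption 1 hold and, if $q>2$, also Assumption 2. For every clustering, every $h>0$ and all $\varepsilon,\delta\in(0,1/2]$, there is an $(\varepsilon,\delta)$-accurate moment observer with periodic gains and order*
$$
r=O\Big(n^{1-2/q}\,\chi^6\varepsilon^{-7}\mathcal L^{8}\log\frac{2k}{\delta}\Big),\qquad \mathcal L=\log\Big(\frac{2n}{\varepsilon}+\frac1{\gamma h}\Big).
$$
*Its forgetting factor $\theta<1$ has a half-life of $O(h+\mathcal L/\gamma)$ time units. For an unknown initial state $x(0)$, the bounds (3) hold with $2\theta^j\|x(0)\|_2$ added to their right-hand sides.*

The design uses the parameters
$$
\varepsilon_0=\frac{\varepsilon}{42\sqrt\chi},\qquad \eta=\frac{\varepsilon_0}{20q\chi L},\qquad T=2^L,\qquad \theta=2^{-1/(2T)}, \tag{4}
$$
where $L\ge1$ is the least integer for which $\sqrt n\,e^{-\gamma hT}\le\eta$. Then $L=O(\mathcal L)$ and $hT=O(h+\mathcal L/\gamma)$. Moreover,
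$$
\|P^i\|_2,\ \|P^i\|_q\le\eta\quad(i\ge T),\qquad s_i\le2s_j\quad(j-2T\le i\le j). \tag{5}
$$
Until the last step of the proof, we take $x(0)=0$ and set all signals to zero at nonpositive indices.

The algorithm is as follows.

1. Store linear sketches of $L+1$ blocks of the past of the residual $x_j-Q\hat z(jh)$ (Section 3.1).
2. Use one part of these sketches to update the averages $\hat z$ (Section 3.2).
3. Use the other part to form a sketch of the deviation in moving coordinates, and read the moments from it (Section 4).
4. Run independent copies and take medians.

We repeatedly use a standard fact. Call $S$ a *Gaussian sketch* with $\rho$ rows if its entries are independent $\mathcal N(0,1/\rho)$ variables. For fixed unit vectors $a,b$ and $0<\xi<1$, the variable $Z=a^\top(I-S^\top S)b$ satisfies
$$
\mathbb EZ^2\le2/\rho,\qquad \mathbb P(|Z|>\xi)\le4e^{-\rho\xi^2/8}. \tag{6}
$$
The first bound is a direct computation. The second follows by polarization from the chi-square tail bound [19, Chapter 2].

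### 3.1 Algorithm to store the past

For $j\ge0$, define the checkpoints
$$
j_\ell=2^\ell\lfloor j/2^\ell\rfloor\quad(0\le\ell\le L),\qquad j_{L+1}=j_L-T.
$$
Then $j_0=j$, $\ j_\ell-j_{\ell+1}\in\{0,2^\ell\}$, and $T\le j-j_{L+1}<2T$. For any sequence $(v_i)$ in $\mathbb R^n$ that vanishes for $i\le0$, telescoping gives
$$
v_j=\sum_{\ell=0}^LP^{j-j_\ell}b_\ell+P^{j-j_{L+1}}v_{j_{L+1}},\qquad b_\ell=v_{j_\ell}-P^{j_\ell-j_{\ell+1}}v_{j_{\ell+1}}. \tag{7}
$$
The dependence of $b_\ell$ on $j$ is suppressed.

**Lemma 2.** *Let $(W_i)$ be a $T$-periodic sequence of $\rho\times n$ matrices. There is a $T$-periodic linear recursion of order $2(L+1)\rho$, driven by $g_i=v_i-Pv_{i-1}$, whose state at time $j$ determines $W_{j_\ell}b_\ell$ linearly for all $0\le\ell\le L$.*

*Proof.* Keep a running register and a storage register for each $\ell$. At time $i$, put $i'=2^\ell\lceil i/2^\ell\rceil$ and add $W_{i'}P^{i'-i}g_i$ to the running register. If $i=i'$, copy it to the storage register and clear it. At time $j$, the storage register contains $W_{j_\ell}(v_{j_\ell}-P^{2^\ell}v_{j_\ell-2^\ell})$. This equals $W_{j_\ell}b_\ell$ unless $j_\ell=j_{\ell+1}$, in which case $b_\ell=0$. ∎

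### 3.2 Algorithm to estimate the average states

Write $\hat z_j$ for the estimate of the vector $z(jh)$, and let $\zeta_j=z(jh)-\hat z_j$. From now on, (7) is applied to the residual
$$
v_j=x_j-Q\hat z_j=\sigma_j+Q\zeta_j .
$$
Let the first rows of every $W_i$ be one fixed Gaussian sketch $S$ with $\lceil8\eta^{-2}\log(80k^2(T+1)^2)\rceil$ rows. Define
$$
\hat z_{j+1}=Q^+\Big(d_{j+1}+PQ\hat z_j+\sum_{\ell=0}^LP^{j+1-j_\ell}S^\top(Sb_\ell)\Big). \tag{8}
$$
The next input to the registers is $g_{j+1}=d_{j+1}+PQ\hat z_j-Q\hat z_{j+1}$. Hence (8) and the registers together form a linear recursion driven by $(d_j)$, as Section 2.3 requires.

**Lemma 3.** *There is an event $\mathcal G$, depending only on $S$, such that $\mathbb P(\mathcal G)\ge0.95$ and*
$$
\mathbb E\big[1_{\mathcal G}\|\zeta_j\|_\infty\big]\le\varepsilon_0s_j\qquad\text{for all }j.
$$

*Proof.* Put $E_{a,b}=Q^+P^a(I-S^\top S)P^b$. Row $\alpha$ of $Q^+$ has Euclidean norm $n_\alpha^{-1/2}\le\sqrt{\chi/n}$, and column $\beta$ of $Q$ has norm $n_\beta^{1/2}$. Let $\mathcal G$ be the event that
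$$
|[E_{a,b}Q]_{\alpha\beta}|\le\eta\sqrt{n_\beta/n_\alpha}\qquad\text{for all }\alpha,\beta\text{ and }0\le a,b\le T.
$$
By (6) and a union bound, $\mathbb P(\mathcal G)\ge0.95$. Since $\sum_\beta\sqrt{n_\beta}\le\sqrt{kn}$, we have $\|E_{a,b}Q\|_\infty\le\chi\eta$ on $\mathcal G$.

The vector $\sigma_i$ is deterministic, and $\|\sigma_i\|_2\le\sqrt n\,s_i$. The first bound in (6) therefore gives
$$
\mathbb E\|E_{a,b}\sigma_i\|_\infty\le\big(\mathbb E\|E_{a,b}\sigma_i\|_2^2\big)^{1/2}\le\chi\eta s_i .
$$
With $e_i=\mathbb E[1_{\mathcal G}\|\zeta_i\|_\infty]$, it follows that
$$
\mathbb E\big[1_{\mathcal G}\|E_{a,b}v_i\|_\infty\big]\le\chi\eta(s_i+e_i)\qquad(0\le a,b\le T).
$$
By (5), the same bound holds with $Q^+P^a$ in place of $E_{a,b}$ when $a\ge T$.

Now $x_{j+1}=d_{j+1}+PQ\hat z_j+Pv_j$. Thus (7) and (8) give
$$
\zeta_{j+1}=\sum_{\ell=0}^LE_{j+1-j_\ell,\,0}\,b_\ell+Q^+P^{j+1-j_{L+1}}v_{j_{L+1}}.
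$$
Expanding each $b_\ell$ produces at most $2L+3\le5L$ terms of the kinds just bounded, with $j+1-2T\le i\le j$. Suppose inductively that $e_i\le\varepsilon_0s_i$ for $i\le j$. Then (4) and (5) give $e_{j+1}\le5L\chi\eta\cdot4s_{j+1}\le\varepsilon_0s_{j+1}$. ∎

### 3.3 Limitation of a fixed sketch

Lemma 3 uses only that $P$ is a strict contraction. It succeeds because an average is one inner product, which a Gaussian sketch approximately preserves. A variance involves all the coordinates of a cluster at once. Theorem 9(ii) will show that contractivity alone is insufficient for this purpose, so the sign structure of the network has to be used.

## 4 Moving Coordinates for Moment Estimation

### 4.1 Frames that move with the flow

Let $\Lambda_0,\dots,\Lambda_{T-1}$ be possibly random $D\times n$ matrices. Put $\Lambda_T=0$ and $\Delta_i=\Lambda_i-\Lambda_{i+1}P$. We call the family a *frame of size $D$* if the following hold.

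- **(F1)** Each row of $\Lambda_i$ has at most one nonzero entry, and each column has $\ell_q$ norm one, for $0\le i<T$.
- **(F2)** For all fixed $0\le\tau<T$, $\ b\in\mathbb R^n$ and $c_i\in[-1,1]$,
$$
\mathbb E\Big\|\sum_{i=\tau}^{T-1}c_i\Delta_iP^{i-\tau}b\Big\|_q\le q\|b\|_q .
$$

Each row acts as a virtual probe that reads at most one node at a time. Let $I_{i,\alpha}$ be the set of rows of $\Lambda_i$ that read a node of $\mathcal C_\alpha$. By (F1),
$$
\|\Lambda_iv\|_q=\|v\|_q,\qquad \|(\Lambda_iv)_{I_{i,\alpha}}\|_q=\|v_{\mathcal C_\alpha}\|_q . \tag{9}
$$
The point of (F2) is that its constant does not depend on $T$.

**Theorem 4.** *Let Assumption 1 hold.*

*(i) For $q=2$, there is a deterministic frame of size $D\le(nT)^2$.*

*(ii) If Assumption 2 also holds, then for every $q\ge2$ there is a frame of size $D=n$ consisting of random signed permutation matrices.*

*Proof.* See Appendix A. ∎

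### 4.2 Tracking a sketch in the frame

For $0\le\tau\le t<T$, the definition of $\Delta_i$ gives
$$
\Lambda_tP^{t-\tau}=\sum_{i=\tau}^{T-1}1_{\{i\ge t\}}\,\Delta_iP^{i-\tau}. \tag{10}
$$
On the right, the time $t$ enters only through a scalar step function.

**Lemma 5.** *There are $R=O(L^3\eta^{-2})$ pairs of real functions $\varphi_a,\psi_a$ on $\{0,\dots,T-1\}$ such that*
$$
\Big|\sum_{a=1}^R\varphi_a(t)\psi_a(i)-1_{\{i\ge t\}}\Big|\le\eta\qquad\text{for all }t,i.
$$

*Proof.* Index coordinates by the dyadic subintervals of $\{0,\dots,T-1\}$. Let $f_t$ be the indicator of a partition of $\{t,\dots,T-1\}$ into at most $L+1$ such intervals. Let $f_i'$ be the indicator of the $L+1$ intervals containing $i$. Then $f_t^\top f_i'=1_{\{i\ge t\}}$ and $\|f_t\|_2\|f'_i\|_2\le L+1$.

Apply (6) with $\xi=\eta/(L+1)$ and take a union bound over the $T^2$ pairs. Some matrix $S'$ with $O(L^3\eta^{-2})$ rows preserves all these inner products within $\eta$. Take $\varphi(t)=S'f_t$ and $\psi(i)=S'f_i'$. ∎

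Choose a frame independently of $S$, using Theorem 4(i) if $q=2$ and Theorem 4(ii) otherwise. Write $\bar j=j\bmod T$, and define
$$
Z_{a,\tau}=\sum_{i=\tau}^{T-1}\psi_a(i)\Delta_iP^{i-\tau},\qquad \hat v_j=\sum_{\ell=0}^L\sum_{a=1}^R\varphi_a(\bar j)\,Z_{a,\bar j_\ell}\,b_\ell\ \in\mathbb R^D .
$$
The vector $\hat v_j$ is too large to store, but any fixed sketch of it is available. Indeed, for a matrix $\Gamma$ with $D$ columns, let
$$
W_i=\big[\,S^\top,\ (\Gamma Z_{1,\bar i})^\top,\ \dots,\ (\Gamma Z_{R,\bar i})^\top\big]^\top . \tag{11}
$$
By Lemma 2, the observer state determines $\Gamma\hat v_j$. The vector $\hat v_j$ does not depend on $\Gamma$, because (8) uses only $S$.

**Lemma 6.** *For every $j$,*
$$
\mathbb E\big[1_{\mathcal G}\|\hat v_j-\Lambda_{\bar j}\sigma_j\|_q\big]\le2\varepsilon_0n^{1/q}s_j .
$$

*Proof.* For $\ell\le L$ we have $j_L\le j_\ell\le j<j_L+T$, and hence $j-j_\ell=\bar j-\bar j_\ell$. By (7), (10) and Lemma 5,
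$$
\hat v_j-\Lambda_{\bar j}v_j=\eta\sum_{\ell=0}^L\ \sum_{i=\bar j_\ell}^{T-1}c_i\Delta_iP^{i-\bar j_\ell}b_\ell\;-\;\Lambda_{\bar j}P^{j-j_{L+1}}v_{j_{L+1}}
$$
for deterministic $c_i\in[-1,1]$. Conditionally on $S$, the vectors $v_i$ and $b_\ell$ are fixed. Therefore (F2), (5) and (9) give
$$
\mathbb E\big[\|\hat v_j-\Lambda_{\bar j}v_j\|_q\,\big|\,S\big]\le q\eta\sum_{\ell=0}^L\big(\|v_{j_\ell}\|_q+\|v_{j_{\ell+1}}\|_q\big)+\eta\|v_{j_{L+1}}\|_q .
$$
At each checkpoint $i$, Lemma 3 and (5) imply
$$
\mathbb E[1_{\mathcal G}\|v_i\|_q]\le(1+\varepsilon_0)n^{1/q}s_i\le4n^{1/q}s_j .
$$
Thus $\mathbb E[1_{\mathcal G}\|\hat v_j-\Lambda_{\bar j}v_j\|_q]\le20Lq\eta\,n^{1/q}s_j\le\varepsilon_0n^{1/q}s_j$. Finally, $\|\Lambda_{\bar j}(v_j-\sigma_j)\|_q=\|Q\zeta_j\|_q\le n^{1/q}\|\zeta_j\|_\infty$, and Lemma 3 bounds this remaining term. ∎

### 4.3 Reading the moments from the sketch

It remains to solve a static problem. The next lemma adapts Andoni's max-stability sketch [10] to a subset of coordinates that is specified after sketching.

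**Lemma 7.** *There is a random matrix $\Gamma$ with $D$ columns and*
$$
O\big(D^{1-2/q}\varepsilon_0^{-5}\log^2(D/\varepsilon_0)\big)
$$
*rows with the following property. For every fixed $v\in\mathbb R^D$ and nonempty $I\subseteq\{1,\dots,D\}$, an estimate computed from $\Gamma v$, $I$ and the random choices defining $\Gamma$ is within $\varepsilon_0\|v\|_q$ of $\|v_I\|_q$ with probability at least $0.95$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Draw $\Gamma$ independently of $S$ and the frame, and run (8) with the registers (11). Fix $j$ and $\alpha$. By Lemmas 3 and 6 and Markov's inequality, with probability at least $0.85$,
$$
\|\zeta_j\|_\infty\le20\varepsilon_0s_j,\qquad \|\hat v_j-\Lambda_{\bar j}\sigma_j\|_q\le40\varepsilon_0n^{1/q}s_j .
$$
In that case, $\|\hat v_j\|_q\le2n^{1/q}s_j$.

Conditionally on $S$ and the frame, apply Lemma 7 to $v=\hat v_j$ and $I=I_{\bar j,\alpha}$. Divide the estimate by $n_\alpha^{1/q}$ to obtain $\hat\mu_\alpha$. By (9), with probability at least $0.8$, both $\|\zeta_j\|_\infty\le\varepsilon s_j$ and
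$$
|\hat\mu_\alpha-\mu_\alpha|\le42\varepsilon_0\chi^{1/q}s_j\le\varepsilon s_j .
$$
By Hoeffding's inequality and a union bound, the coordinatewise medians of $O(\log(2k/\delta))$ independent copies satisfy (3) with probability at least $1-\delta$.

To count the states, note that $\eta^{-1}=O(\chi^{3/2}\mathcal L/\varepsilon)$, so $R=O(\chi^3\varepsilon^{-2}\mathcal L^5)$. The number of rows of $S$ obeys the same bound. In both cases of Theorem 4, $D^{1-2/q}=n^{1-2/q}$ and $\log(D/\varepsilon_0)=O(\mathcal L)$. Hence $\Gamma$ has $O(n^{1-2/q}\chi^{5/2}\varepsilon^{-5}\mathcal L^2)$ rows. Lemma 2, together with the $k$ states of (8), gives order $O(n^{1-2/q}\chi^6\varepsilon^{-7}\mathcal L^8)$ for each copy.

Finally, let $x(0)$ be arbitrary. The proof applies to $x_j-P^jx(0)$, which starts from zero and satisfies (1) with the same $d_j$. Since $e^{-\gamma h}\le\theta$, passing between the two sequences changes each of $z_\alpha$, $\mu_\alpha$ and $s_j$ by at most $\theta^j\|x(0)\|_2$. ∎

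The observer state is linear in $(u,y)$. If the inputs are known at different locations, each location can run the same design on its own signal. A query then requires only the sum of these $r$-dimensional states.

## 5 Lower Bounds on the Observer Order

In this section, $B_2=I$. Starting from rest, the input
$$
u(t)=h^{-1}e^{-A(h-t)}v-A_{21}y(t),\qquad0\le t\le h, \tag{12}
$$
produces $x(h)=v$. For each design, $(w(h),y(h))$ is then linear in $v$. It is therefore a function of $Hv$, where $H$ has at most $r+m$ orthonormal rows and does not depend on $v$.

### 5.1 Bounds that hold for every network

The first bound transfers the Gaussian-plus-spike argument for static sketches (see [11]).

**Theorem 8.** *Let $B_2=I$ and $n\ge2k$. For every network and clustering, a $(1/2,1/3)$-accurate moment observer satisfies the following.*

*(i) If $q>2$, then $r+m\ge c_q(n/k)^{1-2/q}$, where $c_q>0$ depends only on $q$.*

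*(ii) If the design is deterministic, then $r+m\ge n-k$ for every $q\ge2$.*

*Proof.* (i) Let $\mathcal C_1$ be a largest cluster, so $n_1\ge n/k\ge2$. Let $g$ be a standard Gaussian vector supported on $\mathcal C_1$. Choose $b$, depending only on $q$, such that $\|g\|_q\le bn_1^{1/q}$ with probability at least $0.99$. Compare the two distributions
$$
v=g\qquad\text{and}\qquad v=g+20bn_1^{1/q}\mathbf e_i ,
$$
where $\mathbf e_i$ is a uniformly chosen coordinate vector of $\mathcal C_1$.

On the stated event, $\mu_1\le2b$ in the first case and $\mu_1\ge8b$ in the second. In both cases $s_1\le\mu_1$, so accuracy gives $\mu_1/2\le\hat\mu_1\le3\mu_1/2$. The test $\hat\mu_1>3b$ therefore identifies each case with probability at least $2/3-0.01$.

Averaged over the design, the total variation distance between the two laws of $Hv$ must thus exceed $0.3$. For any design, convexity and the bound for shifted Gaussians show that this distance is at most
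$$
10bn_1^{1/q}\,\mathbb E_i\|H\mathbf e_i\|_2\le10bn_1^{1/q}\sqrt{(r+m)/n_1}.
$$
This proves (i).

(ii) If $r+m<n-k$, choose $v\ne0$ with $Q^+v=0$ and $Hv=0$. The observer gives the same output as for the zero input, for which (3) forces all $\hat\mu_\alpha$ to vanish. But $\max_\alpha\mu_\alpha\ge s_1>0$, contradicting (3). ∎

**Corollary 8.1.** *Let $q>2$, let Assumptions 1 and 2 hold, and let $B_2=I$. Suppose that $\chi$ is bounded, $1/(\gamma h)$ is polynomially bounded in $n$, and $m=o(n^{1-2/q})$. Then the least order of a $(1/2,1/3)$-accurate moment observer is $n^{1-2/q}$ up to polylogarithmic factors.*

In this setting, the variance has polylogarithmic cost, while the absolute third and fourth moments have exponents $1/3$ and $1/2$.

### 5.2 Necessity of time-varying gains and of the sign structure

**Theorem 9.** *Let $q=2$. There are absolute constants $c,\varepsilon_*>0$ such that each statement below holds for infinitely many $n$, with $B_2=I$, $m=0$, $\chi\le2$ and $1/(\gamma h)=O(n^3)$.*

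*(i) On some network satisfying Assumptions 1 and 2, every $(\varepsilon_*,1/3)$-accurate observer (2) with constant, possibly random, matrices and no jumps has order at least $c\sqrt n$.*

*(ii) On some network with $A+A^\top=-2\gamma I$ and $A$ not Metzler, every $(\varepsilon_*,1/3)$-accurate moment observer has order at least $c\sqrt n$.*

*Proof.* See Appendix C. ∎

On the networks in (i), Theorem 1 gives order $O(\log^8n)$.

## 6 Concluding Remarks

For dissipative Metzler networks with known inputs and a fixed number of clusters of comparable size, randomized periodic observers of polylogarithmic order can monitor the cluster variances. Under the row and column sum condition, the higher moments have the same order exponent as in static sketching. Both results come from following the flow: the frame preserves cluster moments and makes the dependence on time approximately low-rank.

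The exponents of $\chi$, $\varepsilon$ and $\mathcal L$ have not been optimized, and no practical advantage at moderate network sizes is claimed. It remains open whether the gains can be generated cheaply online, and whether Assumption 2 is needed for $q>2$. Using the estimates for feedback also requires new arguments, since the inputs would then depend on the random design.

## Appendix A. Proof of Theorem 4

**(i)** We construct entrywise nonnegative matrices satisfying
$$
\Lambda_b^\top\Lambda_a=P^{b-a}\qquad(0\le a\le b<T). \tag{13}
$$
This is a finite version of the dilation in [14], with the number of rows kept polynomial.

First, (13) implies that the family is a frame. Nonnegative orthonormal columns have disjoint supports, which gives (F1). For $i<i'<T$, (13) gives $\Lambda_{i'}^\top\Delta_i=0$. Hence the matrices $\Delta_i$ have mutually orthogonal ranges. The sum in (F2) therefore has norm at most
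$$
\Big\|\sum_{i=\tau}^{T-1}\Delta_iP^{i-\tau}b\Big\|_2=\|\Lambda_\tau b\|_2=\|b\|_2 .
$$

For the construction, let $f=(I-P^\top P)^{-1}\mathbf 1$ and $g=Pf$. The Neumann series shows that $f\ge\mathbf1$, and so $g>0$. Define
$$
F_{il}=P_{li}\,g_l/f_i,\qquad G_{li}=P_{li}\,f_i/g_l .
$$
Since $P^\top g=f-\mathbf1$, these numbers satisfy
$$
\sum_lF_{il}=1-\frac1{f_i},\qquad \sum_iG_{li}=1,\qquad \sqrt{F_{il}G_{li}}=P_{li}. \tag{14}
$$

Start with $\Lambda_0=I$, and suppose that $X=[\Lambda_0,\dots,\Lambda_t]$ satisfies (13) up to time $t$. We append a block as follows. If a row $\xi$ of $X$ has an entry $a>0$ in column $i$ of $\Lambda_t$, replace it by the rows
$$
\big(\sqrt{F_{il}}\,\xi,\ \ a\sqrt{G_{li}}\,\mathbf e_l^\top\big)\quad(l=1,\dots,n),\qquad \big(f_i^{-1/2}\xi,\ \ 0\big).
$$
Extend every other row by zeros.

The first identity in (14) preserves all inner products between the old columns. The second shows that the new columns, which have disjoint supports, are orthonormal. The third shows that the matrix of inner products between new and old columns is $P\Lambda_t^\top X$. Thus (13) holds up to time $t+1$.

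The Gram matrix is the sum of the outer products of the rows, and it lies in a space of dimension at most $(nT)^2$. By Carathéodory's theorem for cones, at most $(nT)^2$ rows, rescaled by nonnegative factors, have the same Gram matrix. Making this reduction after each step proves (i).

**(ii)** A nonnegative matrix with row and column sums at most one is a convex combination of partial permutation matrices [20, Section 3.2]. Draw a partial permutation matrix from such a representation of $P$. Complete it to a permutation matrix, and multiply the added entries by an independent uniform sign. The result is a random signed permutation matrix with mean $P$.

Let $\Pi_1,\dots,\Pi_{T-1}$ be independent copies, and put
$$
\Lambda_{T-1}=I,\qquad \Lambda_i=\Lambda_{i+1}\Pi_{i+1}\quad(0\le i<T-1).
$$
Property (F1) is immediate. For (F2), let $Y_i=\Lambda_iP^{i-\tau}b$. For $\tau\le i<T-1$,
$$
\mathbb E[Y_i\mid\Pi_{i+2},\dots,\Pi_{T-1}]=\Lambda_{i+1}P^{i+1-\tau}b=Y_{i+1}.
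$$
Thus $Y_{T-1},Y_{T-2},\dots,Y_\tau$ is a martingale. Its differences, counting the initial value as the first one, are $\Delta_iP^{i-\tau}b$.

Burkholder's inequality [16] states that real martingale differences $\xi_i$ and constants $|c_i|\le1$ satisfy
$$
\mathbb E\Big|\sum_i c_i\xi_i\Big|^q\le(q-1)^q\,\mathbb E\Big|\sum_i\xi_i\Big|^q\qquad(q\ge2).
$$
Apply it to each coordinate and sum. Since $\|Y_\tau\|_q=\|b\|_q$, Jensen's inequality gives (F2). ∎

## Appendix B. Proof of Lemma 7

Put $\xi=\varepsilon_0/2$ and $\nu=\|v_I\|_q$. Let $E_1,\dots,E_D$ be independent exponential variables of mean one. Set $[\tilde v]_i=[v]_iE_i^{-1/q}$ and $Y=\max_{i\in I}|[\tilde v]_i|$. Independence gives $\mathbb P(Y\le a)=\exp(-(\nu/a)^q)$ for $a>0$. Hence, also when $\nu=0$,
$$
\mathbb P\big(Y\le(1+\xi)\nu\big)\ge\frac1e+\frac\xi6,\qquad \mathbb P\big(Y<(1-\xi)\nu\big)\le\frac1e-\frac\xi6. \tag{15}
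$$

Except with probability $\xi/100$, every $E_i$ is at least $a_0=\xi/(100D)$. Also $\mathbb E[E_i^{-1}1_{\{E_i\ge a_0\}}]\le1+\log(1/a_0)$. By Markov's inequality, outside a further event of probability $\xi/100$,
$$
\|\tilde v\|_q^q\le100\,\xi^{-1}\big(1+\log(1/a_0)\big)\|v\|_q^q .
$$
Hölder's inequality and $q\ge2$ then give
$$
\|\tilde v\|_2^2=O\big(D^{1-2/q}\xi^{-1}\log(D/\xi)\big)\,\|v\|_q^2 .
$$

Let $S''$ be an independent Gaussian sketch. By (6) and a union bound over coordinates, $O(D^{1-2/q}\xi^{-3}\log^2(D/\xi))$ rows ensure that
$$
\|S''^\top S''\tilde v-\tilde v\|_\infty\le\xi\|v\|_q
$$
outside one more event of probability $\xi/100$.

The vector $S''\tilde v$ is linear in $v$ and determines $\hat Y=\max_{i\in I}|[S''^\top S''\tilde v]_i|$. Since $1/6-3/100>1/8$, (15) implies
$$
\mathbb P\big(\hat Y\le\nu+2\xi\|v\|_q\big)\ge\frac1e+\frac\xi8,\qquad \mathbb P\big(\hat Y<\nu-2\xi\|v\|_q\big)\le\frac1e-\frac\xi8 .
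$$
Form $\Gamma$ by stacking $O(\xi^{-2})$ independent copies of $S''\operatorname{diag}(E_i^{-1/q})$. By Hoeffding's inequality, the empirical $1/e$-quantile of the resulting values $\hat Y$ is within $2\xi\|v\|_q$ of $\nu$ with probability at least $0.95$. ∎

## Appendix C. Proof of Theorem 9

By Fubini's theorem, the accuracy guarantee also holds for random inputs that are independent of the design. In this appendix, $\mathrm i$ is the imaginary unit.

**(i)** Let $n=\kappa^2$ with $\kappa\ge4$, and let $h=1/n$. The network consists of $\kappa$ directed rings of length $\kappa$, all in one cluster. With $C$ the cyclic shift, ring $\nu\in\{1,\dots,\kappa\}$ has the state matrix
$$
a_\nu(C-I)-\gamma_\nu I,\qquad a_\nu=\frac{2\pi\nu}{\sin(2\pi/\kappa)},\qquad \gamma_\nu=27-2\pi\nu\tan(\pi/\kappa)\ge1 .
$$
Both assumptions hold with $\gamma=1$. Let $f$ be a Fourier vector with entries of modulus one and $Cf=e^{2\pi\mathrm i/\kappa}f$. On ring $\nu$, it has eigenvalue $\lambda_\nu=-27+2\pi\mathrm i\nu$.

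Choose $\nu$ uniformly. Let $\xi$ be a standard complex Gaussian element of
$$
\mathcal F=\operatorname{span}\{e^{2\pi\mathrm ilt}:1\le l\le\kappa\}\subset L^2[0,1].
$$
Apply the input $\operatorname{Re}(\xi(t)f)$ to ring $\nu$ only. Its state is $\operatorname{Re}(p(t)f)$, where
$$
p(t)=\int_0^te^{\lambda_\nu(t-\tau)}\xi(\tau)\,d\tau,\qquad\text{so that}\qquad \mu_1(t)=|p(t)|/\sqrt{2\kappa}.
$$

If $\xi$ is replaced by complex white noise, Doob's inequality bounds $\mathbb E\sup_{t\le1}|p(t)|^2$ by an absolute constant. Our process is the conditional expectation of that one given the Fourier coefficients $1,\dots,\kappa$ of the noise. By Jensen's and Markov's inequalities, there is an absolute $b$ such that $\sup_{t\le1}|p(t)|\le b$ with probability at least $0.9$.

By the Cayley–Hamilton theorem, the entries of $e^{M(1-t)}$ lie in a function space of dimension at most $r$. Given the design and $\nu$, the state $w(1)$ is therefore determined by $\Pi\xi$, where $\Pi$ is the orthogonal projection onto a subspace of $\mathcal F$ of dimension at most $r$. This subspace depends only on $M$.

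Now $p(1)=\langle\xi,\phi_\nu\rangle$ with $\phi_\nu(t)=e^{-27(1-t)}e^{2\pi\mathrm i\nu t}$. The projection of $\phi_\nu$ onto $\mathcal F$ has norm at least $\int_0^1e^{-27(1-t)}dt>1/28$. On the other hand, Bessel's inequality, applied to each vector of an orthonormal basis of the range of $\Pi$, gives $\sum_\nu\|\Pi\phi_\nu\|^2\le r$.

Suppose that $r\le10^{-5}\kappa$. Then $\|\Pi\phi_\nu\|^2\le10^{-4}$ for at least nine tenths of the values of $\nu$. For these values, $p(1)$ is, conditionally on $\Pi\xi$, a complex Gaussian variable of variance at least $10^{-3}$. Its density is at most $10^3/\pi$.

If (3) holds at time $1$ and $\sup_{t\le1}|p(t)|\le b$, then $|p(1)|\le b$ and $|p(1)|$ is within $\varepsilon_*b$ of a number determined by the observer. This confines $p(1)$ to a set of area at most $4\pi\varepsilon_*b^2$. Hence (3) has probability at most $0.2+4000\varepsilon_*b^2$. This is less than $2/3$ for small $\varepsilon_*$, so $r>10^{-5}\sqrt n$.

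**(ii)** The construction is inspired by the vector-in-subspace problem [21]. Let $n$ be a large power of two. Take two equal clusters, and let $\Theta=\operatorname{diag}(I_{n/2},-I_{n/2})$. The normalized Sylvester–Hadamard matrix is symmetric and orthogonal with trace zero. It therefore equals $V^\top\Theta V$ for some orthogonal $V$.

A greedy choice gives distinct integers $\omega_1,\dots,\omega_{n/2}\in[1,n^3]$ whose sums $\omega_i+\omega_l$, $i\le l$, are all different. Let $J_0$ be block diagonal with $2\times2$ skew-symmetric blocks of frequencies $\omega_i$. Put
$$
J=VJ_0V^\top,\qquad A=J-I/10,\qquad h=2\pi/(5n^3).
$$
In the standard orthonormal eigenbasis of $J$ given by these blocks, every entry of $\Theta$ has modulus at most $2/\sqrt n$. Every nonzero integer is a difference of two elements of $\{\pm\omega_i\}$ in at most four ways.

Choose $\tau$ uniformly from $\{0,h,\dots,2\pi-h\}$, and put $\Theta_\tau=e^{-J\tau}\Theta e^{J\tau}$. For real unit vectors $a,b$, expand $a^\top\Theta_\tau b$ in the eigenbasis. Distinct frequency differences are orthogonal under the law of $\tau$. The zero difference contributes at most $4/n$ to the mean square. By Cauchy–Schwarz, the others contribute at most $16/n$. Thus
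$$
\mathbb E_\tau(a^\top\Theta_\tau b)^2\le20/n. \tag{16}
$$

Choose a uniform sign and draw $v\sim\mathcal N(0,I\pm\Theta_\tau)$. Apply (12), followed by the zero input. At time $h+\tau$, the state vanishes on one cluster. On the other cluster, which is determined by the sign, its entries are independent with variance $2e^{-\tau/5}$.

With probability $1-o(1)$, the latter cluster has standard deviation at least $0.7$, and the peak in (3) is at most $n^{-1/2}\|v\|_2\le1.1$. For $\varepsilon_*\le1/4$, comparing the two estimates therefore reveals the sign with probability at least $2/3-o(1)$.

Given the design and $\tau$, these estimates are functions of $Hv\sim\mathcal N(0,I\pm X)$, where $X=H\Theta_\tau H^\top$ and $H$ does not depend on $\tau$. If $\|X\|_F\le1/2$, each of the two laws has relative entropy at most $\|X\|_F^2/2$ with respect to $\mathcal N(0,I)$. By Pinsker's inequality, their total variation distance is then at most $\|X\|_F$. In all cases it is at most $2\|X\|_F$.

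Finally, (16) gives $\mathbb E\|X\|_F^2\le20r^2/n$. Consequently,
$$
\tfrac13-o(1)\le2r\sqrt{20/n},
$$
which proves (ii). ∎
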